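\documentclass{amsart}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\allowdisplaybreaks

\title{\textbf{Filter banks shared by a family of special affine Fourier transforms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A deep convolutional network based on the special affine Fourier transform (SAFT) uses atoms that generate a semi-discrete frame for one choice of the parameters. We ask what happens when the atoms are kept and the parameters move. On the line, we determine all functions that occur as the frame bound of a system which stays tight on an open set of chirp rates. It follows that one family of atoms can conserve energy in a layer all along a curve $M(a,b)=1$, where $a,b>0$ and $M$ is homogeneous of degree one, exactly when $M$ is a multiple of a Kubo--Ando operator mean. For the fractional Fourier transforms with angles in an arc of length $2\sigma$, the least possible ratio of the energy bounds is $1/\cos\sigma$. We construct two integrable wavelets whose dyadic dilates are tight at every nonnegative chirp rate, and show that such wavelets are never square integrable. Finally, in dimension at least two, with the same parameters in each variable, we show that the frame bound can be any lower semicontinuous function obeying one lower estimate.
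\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Let $A=\{a,b,c,d,p,q\}$ be real parameters with $ad-bc=1$ and $b\neq0$. The special affine Fourier transform (SAFT), which goes back to the work of Abe and Sheridan \cite{AS} in optics, is the unitary operator
\begin{equation}
\mathcal F_Af(\omega)=\frac1{\sqrt{|b|}}\int_\R f(t)\,e^{\frac{\pi i}{b}\left(at^2+2pt-2\omega t+d\omega^2+2(bq-dp)\omega\right)}\,dt .
\end{equation}
The Fourier transform has $(a,b)=(0,1)$. The fractional Fourier transforms lie on the circle $(a,b)=(\cos\theta,\sin\theta)$, and the Fresnel transforms lie on the line $a=1$. Each SAFT has its own translation and convolution. For the associated sampling theory, see Bhandari and Zayed \cite{BZ}.

In \cite{Mallat}, Mallat built a deep convolutional neural network (DCNN) from wavelets and the modulus. Wiatowski and B\"olcskei \cite{WB} extended the construction to general semi-discrete frames. The energy theory of these networks rests on the frame being a Parseval frame. Under this assumption, F\"uhr and Getter \cite{FG} studied how slowly the energy can decay with depth, and Getter \cite{Getter} proved that the network preserves the norm once the Fourier transform of the output filter does not vanish at the origin. Networks based on the fractional Fourier transform were studied by Shi et al.\ \cite{Shi} and by Biswas, Massopust and Ramakrishnan \cite{BMR}.

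Recently, Ramakrishnan and Varrier \cite{RV} developed the DCNN for a general SAFT on $\R^n$. They characterised the semi-discrete frames for a given SAFT, derived a layer-wise energy identity for tight frames, and compared several parameter values on a classification task. Their atoms are Haar wavelets multiplied by a chirp which cancels the chirp of the transform. Thus each new value of $a/b$ comes with new atoms.

\subsection{Our contributions}
If the parameters are to be tuned while the filters stay in place, one needs an answer to the following question.
\begin{quote}
\emph{For which families of SAFTs can one set of atoms generate a tight frame, and how can the frame bound depend on the parameters?}
\end{quote}
The criterion in \cite{RV} treats one transform at a time. To our knowledge, the compatibility of these conditions for different transforms has not been studied. Section 2 expresses them in terms of the chirp rate $\kappa=a/b$.

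In Section 3, we answer the question on the line for every open set $E$ of chirp rates. The possible frame bounds are exactly the nonzero functions
\[
h(\kappa)=h_0+\int_{\R\setminus E}\frac{d\mu(t)}{|\kappa-t|},\qquad h_0\ge0,\quad\mu\ge0
\]
(Theorem \ref{thm:main}). No regularity of $h$ and no structure of the atoms is assumed. The curves in the quadrant $a,b>0$ that meet each ray once, and along which a layer can conserve energy, are therefore the level curves of operator means \cite{KA}. All Fresnel transforms can share such a layer, but no arc of fractional Fourier transforms can, and we compute the least possible loss on an arc. We also find all systems that are tight for every SAFT. They are windowed Parseval frames, like the painless expansions of Daubechies, Grossmann and Meyer \cite{DGM}.

In Section 4, we turn to wavelets. We construct a pair in $L^1(\R)$ whose Littlewood--Paley identity survives every chirp of positive rate. We prove that this is impossible in $L^1(\R)\cap L^2(\R)$, although smooth compactly supported wavelets come arbitrarily close. In Section 5, we solve the problem on $\R^n$, $n\ge2$, when all variables have the same parameters, as in the image experiments of \cite{RV}. There the rigidity disappears, and one explicit system serves all fractional Fourier transforms. When the variables have independent parameters, we obtain only a necessary condition.

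Section 3 starts from the known fact that squared moduli of SAFTs are projections of a phase space density \cite{LS}. Two earlier results are related to this picture. Kolountzakis and Papadimitrakis \cite{KP} proved that no measurable planar set meets almost every line in a length lying between two positive constants. This is a counterpart of the case $\sigma=\pi/2$ of Corollary \ref{cor:frft}. Functions of the kind we obtain for $E=(0,\infty)$ appear in the description, by Agler, McCarthy and Young \cite{AMY}, of boundary directional derivatives of bounded analytic functions on the bidisk. Our proofs use neither result.

Throughout, $\widehat f(\omega)=\int f(t)e^{-2\pi i\omega\cdot t}dt$ and $\check f(t)=f(-t)$. The Schwartz class is denoted by $\mathcal S$.

\section{\textbf{Semi-discrete SAFT systems with fixed atoms}}

As in \cite{RV}, a SAFT on $\R^n$ is a tensor product of one-dimensional SAFTs with parameters $\A=(A_1,\dots,A_n)$. Its \emph{chirp rate} is $\kappa=(a_1/b_1,\dots,a_n/b_n)$. A scalar $\kappa$ will stand for $(\kappa,\dots,\kappa)$.

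\begin{definition}[\cite{RV}]
The \emph{chirp modulation}, the \emph{$\A$-translation} and the \emph{$\A$-convolution} are
\begin{gather*}
C_\kappa f(t)=e^{\pi i\sum_j\kappa_jt_j^2}f(t),\qquad
T^\A_sf(t)=e^{-2\pi i\sum_j\kappa_js_j(t_j-s_j)}f(t-s),\\
f\ast_\A g=|b_1\cdots b_n|^{-1/2}\,C_{-\kappa}(C_\kappa f\ast C_\kappa g).
\end{gather*}
\end{definition}

\begin{definition}
A \emph{bank} is a countable family $\{g_\lambda\}$ of atoms in $L^1(\R^n)\cap L^2(\R^n)$, not all zero. We put
\[
S_\kappa(\omega)=\sum_\lambda\big|\widehat{C_\kappa g_\lambda}(\omega)\big|^2,\qquad
\alpha(\kappa)=\operatorname*{ess\,inf}_\omega S_\kappa(\omega),\qquad
\beta(\kappa)=\operatorname*{ess\,sup}_\omega S_\kappa(\omega).
\]
\end{definition}

In this notation, the frame criterion of Ramakrishnan and Varrier reads as follows.

\begin{proposition}[{\cite[Proposition 3.2]{RV}}]
Let $0<K_1\le K_2<\infty$. The semi-discrete frame inequality
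\[
K_1\|f\|^2\le\sum_\lambda\int_{\R^n}|\langle f,T_s^\A\check g_\lambda\rangle|^2ds\le K_2\|f\|^2,\qquad f\in L^2(\R^n),
\]
holds if and only if $K_1\le S_\kappa\le K_2$ almost everywhere.
\end{proposition}

\begin{definition}
A bank is \emph{tight at $\kappa$ with bound $h(\kappa)\in(0,\infty)$} if $S_\kappa=h(\kappa)$ almost everywhere. It is \emph{lossless at $\A$} if $\sum_\lambda\|f\ast_\A g_\lambda\|^2=\|f\|^2$ for all $f\in L^2(\R^n)$.
\end{definition}

\begin{remark}
By the Plancherel theorem,
\begin{equation}\label{eq:layer}
\sum_\lambda\|f\ast_\A g_\lambda\|^2=\frac1{|b_1\cdots b_n|}\int_{\R^n}\big|\widehat{C_\kappa f}(\omega)\big|^2S_\kappa(\omega)\,d\omega .
\end{equation}
Hence lossless means tight with bound $|b_1\cdots b_n|$. This is the assumption behind the energy identity \cite[Proposition 5.1]{RV}. Note also that the functions $S_\kappa$ add when we take a disjoint union of banks.
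\end{remark}

For $z=(x,\xi)\in\R^{2n}$, let $\varphi_z(t)=2^{n/4}e^{2\pi i\xi\cdot t-\pi|t-x|^2}$. The \emph{spectrogram} of a bank is
\[
W(z)=\sum_\lambda|\langle g_\lambda,\varphi_z\rangle|^2 .
\]
It is not identically zero, because the $\varphi_z$ span a dense subspace of $L^2(\R^n)$. For scalar $\kappa$, write $\ell_\kappa(z)=\kappa x+\xi$.

\begin{lemma}\label{lem:basic}
Every bank has the following properties.
\begin{enumerate}
\item[(i)] The function $\beta$ is lower semicontinuous.
\item[(ii)] For $f\in\mathcal S$, we have $\sum_\lambda|\langle f,g_\lambda\rangle|^2\le\beta(\kappa)\|\widehat{C_\kappa f}\|_1^2$. In particular, $W\le2^{n/2}(1+\kappa^2)^{n/2}\beta(\kappa)$ for scalar $\kappa$.
\item[(iii)] If $n=1$ and $\phi\ge0$ is a Borel function on $\R$, then
\[
\alpha(\kappa)\int_\R\phi\le\int_{\R^2}\phi(\ell_\kappa(z))W(z)\,dz\le\beta(\kappa)\int_\R\phi .
\]
\end{enumerate}
\end{lemma}

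\begin{proof}
(i) As a sum of nonnegative continuous functions, $S_\kappa(\omega)$ is lower semicontinuous in $(\kappa,\omega)$. Its essential supremum in $\omega$ therefore equals its supremum, which is lower semicontinuous in $\kappa$.

(ii) Apply Minkowski's integral inequality to $\langle f,g_\lambda\rangle=\langle\widehat{C_\kappa f},\widehat{C_\kappa g_\lambda}\rangle$. For the second assertion, note that $C_\kappa\varphi_z(t)$ is a unimodular constant times $e^{2\pi i\ell_\kappa(z)\cdot t}(C_\kappa\varphi_0)(t-x)$, and that $\|\widehat{C_\kappa\varphi_0}\|_1=2^{n/4}(1+\kappa^2)^{n/4}$.

(iii) The same formula for $C_\kappa\varphi_z$ and the Plancherel theorem in $x$ give
\[
\int_\R W(x,\omega-\kappa x)\,dx=\int_\R S_\kappa(\eta)\,\big|\widehat{C_\kappa\varphi_0}(\eta-\omega)\big|^2d\eta .
\]
The right side lies between $\alpha(\kappa)$ and $\beta(\kappa)$, since $\|\varphi_0\|=1$. Multiply by $\phi(\omega)$ and integrate.
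\end{proof}

\begin{example}\label{ex:two}
Let $n=1$, and take $v\in C_c^\infty(0,1)$ with $\|v\|=1$.

(i) The atoms $e^{2\pi ikx}v(x)$, $k\in\Z$, have $S_\kappa\equiv1$ for every $\kappa$. This is Parseval's identity for Fourier series.

(ii) The atoms $v_k(x)=\widehat v(x-k)$, $k\in\Z$, have $S_\kappa\equiv1/|\kappa|$ for every $\kappa\ne0$. Indeed, $|\widehat{C_\kappa v_k}(\omega)|=|u(k-\omega/\kappa)|$, where $u(y)=\int\widehat v(x)e^{\pi i\kappa(x+y)^2}dx$. We have $|\widehat u|=|\kappa|^{-1/2}|v|$, so $\sum_k|u(k+y)|^2=\|u\|^2=1/|\kappa|$ for all $y$. This bank is lossless at every Fresnel transform.
\end{example}

\section{\textbf{Frame bounds as functions of the parameters}}

In this section, $n=1$ and $E\subseteq\R$ is a nonempty open set.

\begin{definition}
The class $\mathcal P(E)$ consists of the functions
\begin{equation}\label{eq:class}
h(\kappa)=h_0+\int_\R\frac{d\mu(t)}{|\kappa-t|},\qquad\kappa\in E,
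\end{equation}
where $h_0\ge0$ and $\mu$ is a positive Borel measure with $\int(1+|t|)^{-1}d\mu(t)<\infty$ and $\mu(E)=0$.
\end{definition}

These functions are real analytic on $E$. We may also write \eqref{eq:class} as
\begin{equation}\label{eq:circle}
h(\kappa)=\int_{|z|=1}\frac{d\nu(z)}{|\ell_\kappa(z)|},
\end{equation}
with a finite positive measure $\nu$ on the unit circle. Here $h_0=\nu\{x=0\}$, and $\mu$ is the image of the measure $|x|^{-1}\nu$ on $\{x\neq0\}$ under $t=-\xi/x$.

\subsection{\textbf{The possible bounds}}
We first realise every function of this class.

\begin{proposition}\label{prop:construct}
For every nonzero $h\in\mathcal P(E)$, there is a bank of Schwartz functions with $S_\kappa\equiv h(\kappa)$ for all $\kappa\in E$.
\end{proposition}

\begin{proof}
A multiple of the bank in Example \ref{ex:two}(i) accounts for $h_0$. By taking a countable union of banks, we may assume that $h_0=0$ and that $\mu$ is finite with compact support. Let $\{e_l\}$ be an orthonormal basis of $L^2(\mu)$, and define
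\[
g_{k,l}(x)=v_k(x)\int e^{-\pi itx^2}\,\overline{e_l(t)}\,d\mu(t).
\]
The integral has polynomially bounded derivatives, so $g_{k,l}\in\mathcal S$. The number $\widehat{C_\kappa g_{k,l}}(\omega)$ is the $l$-th coefficient of the bounded function $t\mapsto\widehat{C_{\kappa-t}v_k}(\omega)$. Parseval's identity in $L^2(\mu)$ and Example \ref{ex:two}(ii) give
\[
S_\kappa(\omega)=\int\sum_k\big|\widehat{C_{\kappa-t}v_k}(\omega)\big|^2d\mu(t)=\int\frac{d\mu(t)}{|\kappa-t|}.\qedhere
\]
\end{proof}

For the converse, we obtain $\nu$ as the angular distribution of the spectrogram at infinity.

\begin{proposition}\label{prop:sandwich}
Suppose that a bank satisfies $\beta(\kappa)<\infty$ for all $\kappa\in E$. Then there is $h^*\in\mathcal P(E)$ such that $h^*\le\beta$ everywhere on $E$, and $\alpha\le h^*$ almost everywhere on each interval in $E$ on which $\beta$ is bounded.
\end{proposition}

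\begin{proof}
\emph{Step 1: the measure $\nu$.} For $\kappa\in E$ and $R,\delta>0$, apply Lemma \ref{lem:basic}(iii) to the indicator of $(-2\delta R,2\delta R)$. This gives
\begin{equation}\label{eq:sector}
\int_{R<|z|<2R,\ |\ell_\kappa(z)|<\delta|z|}\frac{W(z)}{|z|}\,dz\le4\delta\beta(\kappa).
\end{equation}
Fixing one $\kappa$ and taking $\delta>\sqrt{1+\kappa^2}$, we get
\begin{equation}\label{eq:annulus}
\sup_{R>0}\int_{R<|z|<2R}\frac{W(z)}{|z|}\,dz<\infty .
\end{equation}
For $T\ge e$, define a measure $\nu_T$ on the unit circle by
\[
\int\phi\,d\nu_T=\frac1{2\ln T}\int_{1<|z|<T}\phi\Big(\frac z{|z|}\Big)\frac{W(z)}{|z|}\,dz .
\]
The total masses are bounded by \eqref{eq:annulus}. Hence $\nu_T$ converges weakly to some $\nu$ along a sequence $T\to\infty$. All limits in $T$ below are taken along this sequence. Define $h^*$ by \eqref{eq:circle}. By \eqref{eq:sector}, we have $\nu\{|\ell_\kappa|<\delta\}\le3\delta\beta(\kappa)$, and so $\nu\{\ell_\kappa=0\}=0$ for $\kappa\in E$.

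\emph{Step 2: the upper bound.} By Lemma \ref{lem:basic}(iii),
\begin{equation}\label{eq:J}
\alpha(\kappa)\le J_T(\kappa):=\frac1{2\ln T}\int_{1<|\ell_\kappa(z)|<T}\frac{W(z)}{|\ell_\kappa(z)|}\,dz\le\beta(\kappa).
\end{equation}
For $0<\delta<1$, let $\chi_\delta$ be $0$ on $[0,\delta]$, $1$ on $[2\delta,\infty)$, and linear in between. Split $J_T=J_T'+J_T''$ by inserting the factors $\chi_\delta(|\ell_\kappa(z)|/|z|)$ and $1-\chi_\delta(|\ell_\kappa(z)|/|z|)$, respectively.

On the support of the first factor, $\delta|z|\le|\ell_\kappa(z)|\le\sqrt{1+\kappa^2}\,|z|$. There the regions $1<|\ell_\kappa(z)|<T$ and $1<|z|<T$ differ only within a number of dyadic annuli that does not depend on $T$. Thus \eqref{eq:annulus} yields
\begin{equation}\label{eq:Jprime}
\lim_TJ_T'(\kappa)=\int\frac{\chi_\delta(|\ell_\kappa|)}{|\ell_\kappa|}\,d\nu .
\end{equation}
The left side is at most $\beta(\kappa)$. Letting $\delta\to0$, we obtain $h^*(\kappa)\le\beta(\kappa)<\infty$ for all $\kappa\in E$.

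Let $\mu$ correspond to $\nu$. By the differentiation theorem for measures, $\liminf_{r\to0}\mu([\kappa-r,\kappa+r])/r>0$ for $\mu$-almost every $\kappa$. At such a point,
\[
\int\frac{d\mu(t)}{|\kappa-t|}=\int_0^\infty\frac{\mu([\kappa-r,\kappa+r])}{r^2}\,dr=\infty .
\]
Therefore $\mu(E)=0$, and $h^*\in\mathcal P(E)$.

\emph{Step 3: the lower bound.} Let $\beta$ be bounded on a compact interval $I'\subset E$, and consider the cone $\Gamma=\{z:x\ne0,\ -\xi/x\in I'\}$. If $z\in\Gamma$, the set of $\kappa\in I'$ with $|\ell_\kappa(z)|<1$ has length at least $\min(1/|x|,|I'|/2)$. Hence
\begin{equation}\label{eq:cone}
\int_\Gamma W(z)\min\Big(\frac1{|x|},\frac{|I'|}2\Big)dz\le\int_{I'}\int_{|\ell_\kappa(z)|<1}W(z)\,dz\,d\kappa\le2|I'|\sup_{I'}\beta<\infty .
\end{equation}
Let $I$ be a compact interval in the interior of $I'$. Choose $\delta$ so small that $\kappa\in I$ and $|\ell_\kappa(z)|<2\delta|z|$ imply $z\in\Gamma$. For fixed $z$, the integral of $1/|\ell_\kappa(z)|$ over $\{\kappa\in I:1<|\ell_\kappa(z)|<T\}$ is at most $2(\ln T)/|x|$, and also at most $|I|$. Consequently,
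\[
\int_IJ_T''(\kappa)\,d\kappa\le\int_\Gamma W(z)\min\Big(\frac1{|x|},\frac{|I|}{2\ln T}\Big)dz .
\]
This tends to zero by \eqref{eq:cone} and dominated convergence. By Fatou's lemma, $\liminf_TJ_T''=0$ almost everywhere on $I$. Now \eqref{eq:J} and \eqref{eq:Jprime} give $\alpha\le h^*$ almost everywhere on $I$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $h:E\to(0,\infty)$ be any function. There is a bank which is tight at every $\kappa\in E$ with bound $h(\kappa)$ if and only if $h\in\mathcal P(E)$. In that case, the atoms can be chosen in $\mathcal S$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{prop:construct}. Conversely, suppose that $\alpha=\beta=h$ on $E$, and take $h^*\le h$ from Proposition \ref{prop:sandwich}. By Lemma \ref{lem:basic}(i), the sets $\{h\le k\}$ are closed in $E$. By Baire's theorem, every interval in $E$ contains an interval on which $h$ is bounded. Hence $h\le h^*$ on a dense subset of $E$. Since $h-h^*$ is lower semicontinuous, $h\le h^*$ on all of $E$.
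\end{proof}

The two propositions also show that nothing is gained by giving up tightness.

\begin{corollary}\label{cor:between}
Let $K_1\le K_2$ be positive continuous functions on $E$. There is a bank with frame bounds $K_1(\kappa),K_2(\kappa)$ at every $\kappa\in E$ if and only if $K_1\le h\le K_2$ for some $h\in\mathcal P(E)$.
\end{corollary}

\begin{proof}
For such a bank, $\beta$ is locally bounded. Thus $K_1\le h^*\le K_2$ almost everywhere, and hence everywhere by continuity. The converse is Proposition \ref{prop:construct}.
\end{proof}

\begin{remark}
Finitely many chirp rates $\kappa_1,\dots,\kappa_N$ impose no restriction. The matrix $\big(\delta/|\kappa_i-\kappa_j-\delta|\big)_{i,j}$ tends to the identity as $\delta\downarrow0$. So any positive values $h(\kappa_i)$ are produced by positive masses at the points $\kappa_j+\delta$, for small $\delta$.
\end{remark}

\subsection{\textbf{Curves of lossless layers}}
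A function $F:(0,\infty)\to(0,\infty)$ is \emph{operator monotone} if $X\le Y$ implies $F(X)\le F(Y)$ for positive definite matrices of every size. By Loewner's theorem, this holds if and only if $1/F$ is a Stieltjes function, that is, $1/F\in\mathcal P((0,\infty))$; see \cite[Theorems 7.3 and 12.17]{SSV}. On scalars, the operator means of Kubo and Ando \cite{KA} are the functions $bF(a/b)$ with $F$ operator monotone and $F(1)=1$.

\begin{theorem}
Let $M:(0,\infty)^2\to(0,\infty)$ be homogeneous of degree one. There is a bank which is lossless at every SAFT with $a,b>0$ and $M(a,b)=1$ if and only if $M$ is a positive multiple of an operator mean.
\end{theorem}

\begin{proof}
The point of the curve with $a/b=\kappa$ has $b=1/M(\kappa,1)$. By \eqref{eq:layer}, we are asking for a bank which is tight on $(0,\infty)$ with bound $1/M(\kappa,1)$. By Theorem \ref{thm:main}, it exists if and only if $M(\cdot,1)$ is operator monotone.
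\end{proof}

\begin{example}
The function $\kappa^r$ is operator monotone exactly when $0\le r\le1$. Hence the curve $a^rb^{1-r}=1$ carries a lossless bank exactly for these $r$. The arithmetic and harmonic means give the further curves $a+b=1$ and $1/a+1/b=1$.
\end{example}

For the circle of fractional Fourier transforms, the obstruction can be measured exactly.

\begin{corollary}\label{cor:frft}
Let $\Theta=(\theta_0-\sigma,\theta_0+\sigma)\subseteq(0,\pi)$ and $0<K_1\le K_2<\infty$. There is a bank such that
\[
K_1\|f\|^2\le\sum_\lambda\|f\ast_\A g_\lambda\|^2\le K_2\|f\|^2,\qquad f\in L^2(\R),
\]
for all $(a,b)=(\cos\theta,\sin\theta)$ with $\theta\in\Theta$, if and only if $K_1\le K_2\cos\sigma$.
\end{corollary}

\begin{proof}
Put $L_z(\theta)=|x\cos\theta+\xi\sin\theta|$. By \eqref{eq:layer}, \eqref{eq:circle} and Corollary \ref{cor:between}, such a bank exists if and only if
\[
K_1\le H(\theta):=\int\frac{d\nu(z)}{L_z(\theta)}\le K_2,\qquad\theta\in\Theta,
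\]
for some $\nu$ carried by those $z$ for which $L_z$ has no zero in $\Theta$. For these $z$ and $0<s<\sigma$, we have $L_z(\theta_0+s)+L_z(\theta_0-s)=2L_z(\theta_0)\cos s$. The convexity of $y\mapsto1/y$ gives
\[
2K_2\ge H(\theta_0+s)+H(\theta_0-s)\ge\frac{2H(\theta_0)}{\cos s}\ge\frac{2K_1}{\cos s}.
\]
Let $s\to\sigma$. Conversely, a mass $K_1$ at $(\cos\theta_0,\sin\theta_0)$ gives $H(\theta)=K_1/\cos(\theta-\theta_0)$.
\end{proof}

\subsection{\textbf{Banks which are tight for every SAFT}}
When $E=\R$, the atoms themselves can be described.

\begin{theorem}\label{thm:universal}
A bank is tight at every $\kappa\in\R$ if and only if $g_\lambda=\sqrt w\,e_\lambda$, where $0\le w\in L^1(\R)$ and $\{e_\lambda\}$ is a Parseval frame for $L^2(\{w>0\})$. The bound is then $\int w$ for every $\kappa$.
\end{theorem}

\begin{proof}
For atoms of this form, $\widehat{C_\kappa g_\lambda}(\omega)=\langle e_\lambda,\sqrt w\,e^{-\pi i\kappa x^2+2\pi i\omega x}\rangle$, and so $S_\kappa\equiv\int w$.

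Conversely, suppose that the bank is tight everywhere. Its bound is a constant $h_0$ by Theorem \ref{thm:main}. By Lemma \ref{lem:basic}(ii), the form $Q(f_1,f_2)=\sum_\lambda\langle f_1,g_\lambda\rangle\langle g_\lambda,f_2\rangle$ is continuous on $\mathcal S$, and $W(z)=Q(\varphi_z,\varphi_z)$ is bounded and continuous.

Let $\Phi\in\mathcal S(\R^2)$ be such that $\widehat\Phi$ has compact support in $\R\times(\R\setminus\{0\})$. Fourier inversion gives
\[
\Phi(z)=\int\phi_\kappa(\ell_\kappa(z))\,d\kappa,\qquad\text{where}\quad\widehat{\phi_\kappa}(\eta)=|\eta|\,\widehat\Phi(\kappa\eta,\eta).
\]
Here $\int\|\phi_\kappa\|_1d\kappa<\infty$ and $\int\phi_\kappa=0$. Lemma \ref{lem:basic}(iii) and Fubini's theorem show that $\int W\Phi=0$. Thus, whenever $\widehat\rho\in C_c^\infty(\R)$, the bounded function $\xi\mapsto\int\rho(x)W(x,\xi)dx$ has spectrum in $\{0\}$ and is constant. It follows that $W$ does not depend on $\xi$.

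Up to nonvanishing factors, $Q(\varphi_z,\varphi_{z'})$ is holomorphic in $x+i\xi$ and antiholomorphic in $x'+i\xi'$. It is therefore determined by its diagonal $W$. As the $\varphi_z$ span a dense subspace of $\mathcal S$, the form $Q$ is invariant under modulations. Its Schwartz kernel is then annihilated by $x-x'$, so $Q(f,f)=\int|f|^2dw$ for a positive distribution, that is, a measure $w$. Its total mass is $\int W(x,0)\,dx=h_0$.

Let $N$ be a compact set of Lebesgue measure zero, and choose $\chi_k\in C_c^\infty$ with $0\le\chi_k\le1$ converging pointwise to the indicator of $N$. For $f\in\mathcal S$, Fatou's lemma for series gives
\[
\int|f|^2dw=Q(f,f)\le\liminf_kQ\big((1-\chi_k)f,(1-\chi_k)f\big)=\int_{\R\setminus N}|f|^2dw .
\]
Hence $w$ is absolutely continuous. The map $f\mapsto(\langle f,g_\lambda\rangle)_\lambda$ extends to an isometry from $L^2(w)$ into $\ell^2$. So $g_\lambda=wr_\lambda$ for a Parseval frame $\{r_\lambda\}$ of $L^2(w)$, and we take $e_\lambda=\sqrt w\,r_\lambda$.
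\end{proof}

\begin{corollary}
Suppose that all atoms vanish outside one bounded interval. Then either the bank has the form in Theorem \ref{thm:universal}, or the set of $\kappa$ at which it is tight has no finite accumulation point.
\end{corollary}

\begin{proof}
Suppose that this set has an accumulation point. The functions $F_\lambda(\kappa,\omega)=\widehat{C_\kappa g_\lambda}(\omega)$ are entire on $\mathbb C^2$. Apply Lemma \ref{lem:basic}(ii), at one tight chirp rate, to a smooth cutoff times the conjugate of $e^{\pi i\kappa x^2-2\pi i\omega x}$. This shows that $\sum_\lambda|F_\lambda|^2$ is locally bounded on $\mathbb C^2$. By Vitali's theorem, $\sum_\lambda F_\lambda(\kappa,\omega)\overline{F_\lambda(\bar\kappa,\bar\omega)}$ is an entire extension of $S_\kappa(\omega)$. The identity theorem in $\kappa$ gives $S_\kappa(\omega)=S_\kappa(0)$ for all $\kappa$ and $\omega$, and Theorem \ref{thm:universal} applies.
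\end{proof}

\begin{example}
Let $\psi$ be the Haar wavelet. The atoms $\chi_{[0,1]}$ and $2^j\psi(2^j\cdot)$, $j\ge0$, are all constant on $(1/2,1)$. So they do not have the form in Theorem \ref{thm:universal}, and their tight chirp rates are isolated.
\end{example}

\section{\textbf{Wavelets which stay tight under chirps}}

In this section, we consider the \emph{wavelet bank} generated by finitely many functions $\psi^l\in L^1(\R)$, not all zero. Its atoms are
\[
\psi^l_j(x)=2^j\psi^l(2^jx),\qquad j\in\Z .
\]
We do not require $\psi^l\in L^2(\R)$, since $S_\kappa$, tightness and \eqref{eq:layer} make sense for integrable atoms. Applying $C_{-\kappa_0}$ to all atoms, as in \cite{RV}, only replaces $\kappa$ by $\kappa-\kappa_0$ in what follows. We have
\begin{equation}\label{eq:scale}
\widehat{C_\kappa\psi_j}(\omega)=\widehat{C_{4^{-j}\kappa}\psi}(2^{-j}\omega),\qquad S_{4\kappa}(2\omega)=S_\kappa(\omega).
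\end{equation}

\begin{theorem}\label{thm:nowavelet}
Suppose that a wavelet bank is tight at every $\kappa\in(0,\varepsilon)$, for some $\varepsilon>0$. Then
\[
M^l_\pm(\tau):=\int_0^\infty\psi^l(\pm x)\,x^{-i\tau}dx=0\qquad\text{for all }\tau>0\text{ and all }l.
\]
Consequently, no nonzero $\psi^l$ lies in $L^r(\R)$ for any $r>1$.
\end{theorem}

\begin{proof}
By \eqref{eq:scale}, the bank is tight at every $\kappa>0$. Put $K(x,x')=\sum_{l,j}\psi^l_j(x)\overline{\psi^l_j(x')}$. The dyadic dilates of the band $1\le|x-x'|<2$ tile the plane, so
\[
\iint_{1\le|x-x'|<2}\sum_{l,j}|\psi^l_j(x)\psi^l_j(x')|\,dx\,dx'=\sum_l\|\psi^l\|_1^2 .
\]
The same holds on each dilated band.

The function $|\widehat{C_\kappa\psi^l_j}|^2$ is the Fourier transform of the autocorrelation of $C_\kappa\psi^l_j$. The partial sums of $S_\kappa$ converge boundedly to a constant. Hence the sum of these autocorrelations is a multiple of the Dirac mass, and
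\[
\int_\R K(x+y,x)\,e^{2\pi i\kappa xy}\,dx=0\qquad\text{for almost every }y .
\]
Using rational $\kappa$ and continuity, we can make the exceptional set independent of $\kappa>0$. Substitute $x=yu$. For almost every $y$, of either sign, the integrable function $u\mapsto K(y(u+1),yu)$ has a Fourier transform vanishing on $(-\infty,0)$. It thus belongs to the Hardy space $H^1$ of the upper half-plane. Its product with any $H^\infty$ function is again in $H^1$ and has integral zero.

For real $\tau$, take the $H^\infty$ function $(1+1/u)^{-i\tau}$, with $\arg(1+1/u)\in(-\pi,0)$. Its boundary value is $B_\tau(1+1/u)$, where
\[
B_\tau(s)=s^{-i\tau}\quad(s>0),\qquad B_\tau(s)=e^{-\pi\tau}|s|^{-i\tau}\quad(s<0).
\]
Multiply the resulting identity by $|y|$ and integrate over $1\le|y|<2$. We find that $K(x,x')B_\tau(x/x')$ has integral zero over the band. Since $x/x'$ is invariant under dilation, the sum over $j$ unfolds the band to the plane:
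\begin{equation}\label{eq:form}
0=\sum_l\iint\psi^l(x)\overline{\psi^l(x')}B_\tau(x/x')\,dx\,dx'
=\sum_l\Big(|M^l_+|^2+|M^l_-|^2+2e^{-\pi\tau}\operatorname{Re}M^l_+\overline{M^l_-}\Big)(\tau).
\end{equation}
For $\tau>0$, this quadratic form is positive definite. Hence $M^l_\pm(\tau)=0$.

If $\psi^l\in L^r(\R)$ with $r>1$, H\"older's inequality gives $\int|\psi^l(x)||x|^{-\delta}dx<\infty$ for some $\delta>0$. Then $M^l_\pm$ is holomorphic in $-\delta<\operatorname{Im}\tau<0$ and continuous up to the real axis, where it vanishes on a half-line. By the reflection principle, $M^l_\pm\equiv0$, and so $\psi^l=0$.
\end{proof}

For $\tau<0$, the form in \eqref{eq:form} is indefinite, and this leaves room for a construction. We first need an estimate which is uniform in the chirp rate.

\begin{lemma}\label{lem:vdc}
Suppose that the functions $\phi_\pm(u)=e^u\psi(\pm e^u)$ belong to $\mathcal S$ and have integral zero. Let
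\[
\|\psi\|_*=\max_\pm\sup_u\,(1+u^2)\big(|\phi_\pm(u)|+|\phi'_\pm(u)|\big).
\]
If $\rho=\max(|\kappa|^{1/2},|\omega|)>0$, then $|\widehat{C_\kappa\psi}(\omega)|\le K_0\|\psi\|_*/(1+|\ln\rho|)$, where $K_0$ is an absolute constant.
\end{lemma}

\begin{proof}
By symmetry, it suffices to estimate the integral over $x>0$. Put $\kappa'=\kappa/\rho^2$, $\omega'=\omega/\rho$ and $P(x)=\int_0^xe^{\pi i\kappa't^2-2\pi i\omega't}dt$. Rescaling and integration by parts turn that integral into
\[
\int_\R(\phi_+-\phi_+')(u-\ln\rho)\;e^{-u}P(e^u)\,du .
\]
For $x\le1$, we have $P(x)=x+O(x^2)$. For $x\ge1$, we use van der Corput's lemma. If $|\kappa'|x\le1/2$, then $|\omega'|=1$, and the first derivative test gives $P(x)=O(1)$. Otherwise, the second derivative test gives $P(x)=O(|\kappa'|^{-1/2})=O(\sqrt x)$. Hence $e^{-u}P(e^u)$ is the indicator of $\{u<0\}$ plus $O(e^{-|u|/2})$. The function $\phi_+-\phi'_+$ has integral zero and is bounded by $\|\psi\|_*/(1+u^2)$. So both contributions satisfy the stated bound.
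\end{proof}

\begin{theorem}\label{thm:wavelet}
\begin{enumerate}
\item[(i)] There are an even $\psi^0\in L^1(\R)$ and an odd $\psi^1\in L^1(\R)$ such that
\[
\sum_{l=0}^1\sum_{j\in\Z}\big|\widehat{C_\kappa\psi^l_j}(\omega)\big|^2=1\qquad\text{for all }\kappa\ge0\text{ and }\omega\ne0 .
\]
\item[(ii)] For every $\varepsilon>0$, there are two functions in $C_c^\infty(\R)$ whose wavelet bank has frame bounds $1-\varepsilon$ and $1+\varepsilon$ at every $\kappa\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\tau<0$, put $\gamma_\tau=\sqrt{2\pi|\tau|}$ and, with principal powers,
\[
c_k(\tau)=\frac{(-2\pi i)^k}{k!}\,\Gamma\Big(\frac{k+i\tau}2\Big)(-\pi i)^{-(k+i\tau)/2},\qquad k\ge0 .
\]
Let $N_0=1/c_0$ and $N_1=\gamma_\tau/c_1$. For $l=0,1$, define the entire function
\[
u^l_\tau(y)=N_l(\tau)\sum_{k\equiv l\ (\mathrm{mod}\ 2)}c_k(\tau)\,y^k .
\]
Since $(k+2)(k+1)c_{k+2}=-2\pi i(k+i\tau)c_k$, both functions solve $u''+2\pi iyu'+\gamma_\tau^2u=0$. Equivalently,
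\begin{equation}\label{eq:LZ}
\frac d{dy}\begin{pmatrix}u\\u'/\gamma_\tau\end{pmatrix}
=\begin{pmatrix}0&\gamma_\tau\\-\gamma_\tau&-2\pi iy\end{pmatrix}\begin{pmatrix}u\\u'/\gamma_\tau\end{pmatrix}.
\end{equation}
At $y=0$, the two solution vectors are $(1,0)$ and $(0,1)$. For real $y$, the coefficient matrix is skew-Hermitian, so the fundamental matrix is unitary. Its first row is a unit vector:
\begin{equation}\label{eq:unit}
|u^0_\tau(y)|^2+|u^1_\tau(y)|^2=1,\qquad y\in\R .
\end{equation}

Choose $m\in C_c^\infty(-2,-1)$ with $\int|m|^2=(\ln2)/(2\pi)$, and define
\[
\psi^l(x)=(\operatorname{sgn}x)^l\int m(\tau)N_l(\tau)\,|x|^{-1+i\tau}d\tau .
\]
The functions $e^u\psi^l(\pm e^u)$ are in $\mathcal S$ and have integral zero. In particular, $\psi^l\in L^1(\R)$.

Let $\delta>0$ and $\operatorname{Re}\zeta>0$. We expand $e^{-2\pi i\omega x}$ in a power series and use the formula $\int_\R|x|^{s-1}e^{-\pi\zeta x^2}dx=\Gamma(s/2)(\pi\zeta)^{-s/2}$, valid for $\operatorname{Re}s>0$. Everything converges absolutely, and we get
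\[
\int\psi^l(x)|x|^\delta e^{-\pi\zeta x^2-2\pi i\omega x}dx
=\int mN_l\sum_{k\equiv l}\frac{(-2\pi i\omega)^k}{k!}\,\Gamma\Big(\frac{k+\delta+i\tau}2\Big)(\pi\zeta)^{-(k+\delta+i\tau)/2}d\tau .
\]
Let $\delta\to0$, and then let $\zeta\to-i\kappa$ with $\kappa>0$. The left side converges by dominated convergence. The series on the right converges uniformly during both limits, for $\tau\in[-2,-1]$. Together with \eqref{eq:scale}, this gives
\[
\widehat{C_\kappa\psi^l_j}(\omega)=\int m(\tau)\,\kappa^{-i\tau/2}\,u^l_\tau\Big(\frac\omega{\sqrt\kappa}\Big)\,e^{ij\tau\ln2}\,d\tau .
\]
The support of $m$ lies in an interval of length less than $2\pi/\ln2$. Parseval's identity for Fourier series and \eqref{eq:unit} yield
\[
S_\kappa(\omega)=\frac{2\pi}{\ln2}\int|m(\tau)|^2\big(|u^0_\tau|^2+|u^1_\tau|^2\big)\Big(\frac\omega{\sqrt\kappa}\Big)\,d\tau=1 .
\]
Finally, fix $\omega\neq0$. By Lemma \ref{lem:vdc} and \eqref{eq:scale}, the series for $S_\kappa(\omega)$ converges uniformly for $0\le\kappa\le\omega^2$. Hence $S_0(\omega)=1$ as well.

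(ii) By Lemma \ref{lem:vdc} and \eqref{eq:scale}, the $\ell^2$ norm of $(\widehat{C_\kappa\psi_j}(\omega))_j$ is at most an absolute constant times $\|\psi\|_*$. Approximate the functions $e^u\psi^l(\pm e^u)$ in $\mathcal S$ by compactly supported functions of integral zero. This gives $\widetilde\psi^l\in C_c^\infty(\R\setminus\{0\})$ with $\|\widetilde\psi^l-\psi^l\|_*$ as small as we wish. The assertion follows from (i) and the triangle inequality in $\ell^2$.
\end{proof}

\begin{remark}
Up to a change of phase, \eqref{eq:LZ} is the Landau--Zener system \cite{Zener}, and \eqref{eq:unit} expresses conservation of probability. There is also a heuristic reason for the one-sidedness. The function $|x|^{i\tau}$ has local frequency $\xi=\tau/(2\pi x)$, and a chirp moves this frequency to $\xi+\kappa\tau/(2\pi\xi)$. For $\kappa\tau<0$, this map is Boole's transformation, which preserves Lebesgue measure.
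\end{remark}

\section{\textbf{Fixed atoms in higher dimensions}}

Let $n\ge2$. We first take $A_1=\dots=A_n$, so that $\kappa$ is a scalar.

By the addition theorem for spherical harmonics, for every $k\ge0$ there are finitely many harmonic polynomials $P_{k,l}$, homogeneous of degree $k$, such that $\sum_l|P_{k,l}(x)|^2=|x|^{2k}$. This is where $n\ge2$ is used. For any such polynomial $P$, the Bochner--Hecke identity \cite[Chapter IV]{SW}, after scaling and analytic continuation, states that
\begin{equation}\label{eq:hecke}
\big(Pe^{-\pi\zeta|\cdot|^2}\big)^{\wedge}(\omega)=(-i)^k\zeta^{-k-n/2}P(\omega)\,e^{-\pi|\omega|^2/\zeta},\qquad\operatorname{Re}\zeta>0 .
\end{equation}

\begin{lemma}\label{lem:landau}
For $s>0$ and $t\in\R$, the atoms
\[
g_{k,l}(x)=\Big(\frac{(2\pi s)^k}{k!}\Big)^{1/2}P_{k,l}(x)\,e^{-\pi(s+it)|x|^2}
\]
satisfy $S_\kappa\equiv\big(s^2+(\kappa-t)^2\big)^{-n/2}$ for every $\kappa\in\R$.
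\end{lemma}

\begin{proof}
Apply \eqref{eq:hecke} with $\zeta=s+i(t-\kappa)$, and put $y=2\pi s|\omega|^2/|\zeta|^2$. Since $\operatorname{Re}(1/\zeta)=s/|\zeta|^2$, we get $S_\kappa(\omega)=|\zeta|^{-n}e^{-y}\sum_ky^k/k!=|\zeta|^{-n}$.
\end{proof}

\begin{example}
For $s=1$ and $t=0$, the bound at $\kappa=\cot\theta$ is $|\sin\theta|^n$. This bank is therefore lossless at every fractional Fourier transform, in contrast with Corollary \ref{cor:frft}. For $n=2$, the computation is the familiar one showing that a filled lowest Landau level has constant density.
\end{example}

\begin{theorem}
Let $n\ge2$, let $E\subseteq\R$ be any nonempty set, and let $h:E\to(0,\infty)$. There is a bank on $\R^n$ which is tight at every scalar $\kappa\in E$ with bound $h(\kappa)$ if and only if $h$ is lower semicontinuous on $E$ and
\[
\inf_{\kappa\in E}\,(1+\kappa^2)^{n/2}h(\kappa)>0 .
\]
In that case, the atoms can be chosen in $\mathcal S$.
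\end{theorem}

\begin{proof}
Necessity follows from Lemma \ref{lem:basic}(i) and (ii), because $W$ is not identically zero.

For sufficiency, regard $E$ as a subset of the unit circle through $\eta=(\kappa-i)/(\kappa+i)$, and put $H(\eta)=(1+\kappa^2)^{n/2}h(\kappa)$. The same map sends the points $t+is$, $s>0$, onto the points $w$ of the open unit disc. Moreover,
\[
(1+\kappa^2)^{n/2}\big(s^2+(\kappa-t)^2\big)^{-n/2}=K_w\,|\eta-w|^{-n}
\]
for a constant $K_w>0$. By Lemma \ref{lem:landau}, it suffices to write $H$ on $E$ as a series of the kernels $|\eta-w|^{-n}$ with positive coefficients. The union of the corresponding multiples of the banks then has bound $h$.

First, let $G$ be continuous and strictly positive on the circle. The kernels $|\eta-r|^{-n}$, normalised to have integral one, form an approximate identity as $r\uparrow1$. Passing to Riemann sums, we see that $G/2$ is a uniform limit of finite positive combinations of kernels. Some combination $V$ therefore satisfies $G/4\le V\le3G/4$. The remainder $G-V$ is continuous, strictly positive, and at most $3G/4$. Iteration expresses $G$ as a series of the required kind.

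Now put
\[
H_k(\eta)=(1-2^{-k})\inf_{\eta'\in E}\big(H(\eta')+k|\eta-\eta'|\big),\qquad k\ge0 .
\]
These functions are continuous on the circle, and $H_0=0$. They increase strictly with $k$, since $\inf H>0$. They converge to $H$ on $E$, since $H$ is lower semicontinuous. Apply the previous paragraph to each $H_{k+1}-H_k$ and add the resulting series.
\end{proof}

The rigidity of Section 3 returns when the variables are tuned independently.

\begin{proposition}\label{prop:slice}
Suppose that a bank on $\R^n$ is tight, with bound $h(\kappa)$, at every $\kappa$ in a product $E_1\times\dots\times E_n$ of nonempty open sets. Then $h$ belongs to $\mathcal P(E_j)$ as a function of $\kappa_j$, for each $j$ and each value of the other variables.
\end{proposition}

\begin{proof}
Take $j=1$ and fix $\kappa_2,\dots,\kappa_n$. Apply the corresponding chirp and the Fourier transform to $g_\lambda$ in the last $n-1$ variables, and call the result $G_\lambda(x_1,\omega')$. For $k\in\Z^{n-1}$, put
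\[
g_{\lambda,k}(x_1)=\int_{[0,1]^{n-1}}G_\lambda(x_1,\omega')\,e^{-2\pi ik\cdot\omega'}d\omega' .
\]
These functions lie in $L^1(\R)\cap L^2(\R)$. By Parseval's identity,
\[
\sum_{\lambda,k}\big|\widehat{C_{\kappa_1}g_{\lambda,k}}(\omega_1)\big|^2=\int_{[0,1]^{n-1}}S_\kappa(\omega_1,\omega')\,d\omega'=h(\kappa)
\]
for almost every $\omega_1$. Now apply Theorem \ref{thm:main}.
\end{proof}

\begin{remark}
In particular, a bank which is tight for every SAFT on $\R^n$ has a constant frame bound. By Corollary \ref{cor:frft}, no bank is lossless for an open set of $n$-tuples of fractional Fourier angles. We have not determined which of the functions allowed by Proposition \ref{prop:slice} occur for general $E_1,\dots,E_n$.
\end{remark}

\end{document}
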